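\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathbb G_n}
\newcommand{\X}{\mathcal X}
\newcommand{\Tie}{\mathcal T}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{Bartlett Correctability of Distributionally Robust Optimization for Nonsmooth Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) over a divergence ball gives confidence intervals for the optimal value of a stochastic program. Their higher-order theory has required a smooth loss, an interior solution and an assumed Edgeworth expansion. We remove these three requirements. We consider Lipschitz losses with all moments on an arbitrary compact subset of $\mathbb R^d$, with quadratic growth at a unique solution and a density condition on the losses near it. We prove that the two-sided DRO interval has coverage error $O(n^{-1})$, and that its empirical likelihood version is Bartlett correctable by a factor that contains no derivatives. Under the same assumptions, the delta method interval can undercover by order $n^{-1/2}$. For growth of order $p>2$ the two rates become $n^{-1/(p-1)}$ and its square root, and both are attained. If $p$ is known and the problem has a local scaling limit, the leading error of DRO can be removed using the data alone. The proofs rest on an Edgeworth expansion for a sum perturbed by the maximum of an empirical process.
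\end{abstract}

\section{Introduction}

We study confidence intervals (CIs) for the optimal value $\psi_0=\psi(P_0)$ of a stochastic program,
\[
\psi(P)=\min_{x\in\X}E_P\,\ell(x,\xi),
\]
from i.i.d.\ data $\xi_1,\dots,\xi_n\sim P_0$. Let $\hat P$ be the empirical distribution, and let $E_0$ and $\hat E$ denote integration under $P_0$ and $\hat P$. Distributionally robust optimization (DRO) reports the interval $[\psi_{\min},\psi_{\max}]$ with endpoints
\begin{equation}\label{eq:dro}
\min/\max_{L\ge0}\ \psi(\hat PL)\quad\text{subject to}\quad \hat E\phi(L)\le\frac q{2n},\quad \hat EL=1 .
\end{equation}
The choice $\phi(y)=y-1-\log y$ gives empirical likelihood (EL).

The first-order theory of \eqref{eq:dro} needs little. For a Lipschitz loss with two moments and a unique solution, the coverage tends to $P(\chi_1^2\le q)$ (Duchi, Glynn and Namkoong, 2021). The delta method is also asymptotically exact there, so any advantage of DRO in coverage must be of higher order. He and Lam (2021) computed the $n^{-1}$ term of the coverage and the ball size that removes it. For stochastic programs, they require a four times differentiable loss, an interior solution and positive curvature, and they assume the validity of an Edgeworth expansion. This excludes conditional value-at-risk, the newsvendor problem, two-stage linear programs and all problems with an active constraint.

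He and Lam also noticed that the third influence function of $\psi$ cancels from their final formula, although their proof needs it. They called this higher-order self-normalization. It raises the question of how much smoothness the accuracy of DRO really depends on.

Our answer is that Lipschitz continuity in $x$ suffices. Suppose that the loss and its Lipschitz constant have all moments, that the objective grows at least like $|x-x^*|^p$ with $p\ge2$, and that the losses near $x^*$ satisfy a density condition. Put
\[
r=r_n=n^{-1/(2p-2)},
\]
so that $r=n^{-1/2}$ under quadratic growth. We prove an explicit expansion of the coverage whose error term is $O(r^2)$ and whose remainder is $O(r^{2+c})$ (Theorem \ref{thm:main}). No differentiability, convexity or constraint qualification is assumed.

This has three implications. First, EL remains Bartlett correctable even when $\psi$ has no second influence function. If $p$ is known and the problem has a local scaling limit, the correction can be estimated by solving DRO problems on batches. Second, DRO can beat the delta method by an order of magnitude before any correction. For each $p$ we give a convex problem on which the delta method has error of exact order $r$ and EL has error of exact order $r^2$. In smooth regular problems both errors are of order $n^{-1}$, so the smooth theory cannot see this difference. Third, for smooth programs satisfying our assumptions, the coefficient of He and Lam holds without an Edgeworth hypothesis, although our remainder is larger than theirs.

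We do not expand $\psi$. The event that DRO covers $\psi_0$ is unchanged when each $\ell(x,\cdot)-\psi_0$ is multiplied by its own positive constant. We choose the constants so that the fluctuations across $x$ are uncorrelated with the loss at $x^*$. Coverage is then governed by a sum perturbed by the maximum of an empirical process uncorrelated with it. A maximum is convex in the process, and convexity bounds its second differences on average. This bound replaces the missing derivatives.

Section \ref{sec:lit} reviews earlier work. Sections \ref{sec:exp} and \ref{sec:red} give the expansion and the corrections. Section \ref{sec:delta} treats the delta method, and Section \ref{sec:open} lists limitations. Sections \ref{sec:edge} and \ref{sec:proof} contain the main proofs, and the Appendix contains the remaining estimates and algebra.

\section{Literature Review}\label{sec:lit}

\subsection{DRO and Optimal Values}
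Shapiro (1991, 2000) developed the first- and second-order delta method for optimal values. Ben-Tal et al.\ (2013) studied the duality and calibration of divergence balls. Lam and Zhou (2017) applied EL to optimal values and left its Bartlett correction for future work. Duchi, Glynn and Namkoong (2021) proved exact limiting coverage. Namkoong (2026) calibrates EL to first order for directionally differentiable functions of a mean, such as a maximum with ties. In our problems the first-order limit is standard and the irregularity appears at the next order.

\subsection{Empirical Likelihood and Bartlett Correction}
DiCiccio, Hall and Romano (1991) proved Bartlett correctability for smooth functions of means, and Corcoran (1998) identified the divergences with this property. He and Lam (2021), the work closest to ours, extended the formulas to smooth von Mises functionals. Nonsmoothness can destroy the property: for quantiles, Chen and Hall (1993) have to smooth the estimating equation to obtain it.

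\subsection{Edgeworth Expansions}
For general symmetric statistics, Bentkus, G\"otze and van Zwet (1997) obtain remainder $O(n^{-1})$, and Bloznelis and G\"otze (2022) obtain $o(n^{-1})$. These results require bounds on third- or fourth-order differences, which our assumptions do not supply. Particular nonsmooth statistics have been handled through order statistics (e.g., Gribkova and Helmers, 2006).

We borrow several techniques. The differential equation for a characteristic function follows Tikhomirov (1980). Conditioning on all but a block of observations follows Callaert, Janssen and Veraverbeke (1980). The soft maximum is used as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2014). Our basic leave-one-out identity is a form of the relation between stability and generalization (Shalev-Shwartz et al., 2010).

\section{Coverage Expansion for DRO}\label{sec:exp}

Write $\ell_x=\ell(x,\cdot)$ and $F(x)=E_0\ell_x$. The standard normal density and distribution function are $\nu$ and $\Phi$.

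\begin{assumption}\label{as:phi}
$\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and $C^5$ near $1$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. We write $\phi_3=\phi'''(1)$ and $\phi_4=\phi^{(4)}(1)$.
\end{assumption}

\begin{assumption}\label{as:lip}
$\X\subset\mathbb R^d$ is compact and $|\ell_x-\ell_{x'}|\le\kappa|x-x'|$ for a function $\kappa(\xi)$. There are $x^*\in\X$, $c_0>0$ and $p\ge2$ such that $F(x)-F(x^*)\ge c_0|x-x^*|^p$ on $\X$. All moments of $\kappa$ and $\ell_{x^*}$ are finite.
\end{assumption}

\begin{assumption}\label{as:dens}
There is $\delta>0$ such that the law of every convex combination of the losses $\ell_x$, $|x-x^*|\le\delta$, dominates $\delta$ times Lebesgue measure on some interval of length $\delta$.
\end{assumption}

The growth condition is only a lower bound. Some condition like Assumption \ref{as:dens} is needed even for a mean, because lattice data cause errors of order $n^{-1/2}$. It holds if $\xi$ has a density bounded below on a ball where these losses are uniformly Lipschitz in $\xi$ and increase at a uniformly positive rate in one fixed direction.

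Let $\sigma^2=\operatorname{Var}_0\ell_{x^*}$, $g=(\ell_{x^*}-\psi_0)/\sigma$, $\gamma=E_0g^3$ and $\mu_4=E_0g^4$. Let $\mathcal N$ be the set of $x\in\X$ with $|x-x^*|\le\min\{\delta,\sigma/(2\|\kappa\|_2)\}$. On $\mathcal N$ we have $E_0[g\ell_x]\ge\sigma/2$, and we define
\begin{equation}\label{eq:f}
f_x=\frac{\ell_x-\psi_0}{E_0[g\ell_x]}-g,\qquad\text{so that}\quad f_{x^*}=0,\quad E_0[gf_x]=0 .
\end{equation}
Let $\hat x$ be any measurable minimizer of $\hat Ef_x$ over $\mathcal N$, and put
\begin{equation}\label{eq:ab}
M=-\sqrt n\,\hat Ef_{\hat x},\qquad a_n=EM,\qquad b_n=E\Big[M^2-\hat E\{f_{\hat x}(g+f_{\hat x})\}\Big].
\end{equation}
Thus $M\ge0$ is the gain from optimizing the rescaled losses, measured in standard errors.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:phi}--\ref{as:dens}, $a_n=O(r)$ and $b_n=O(r^2)$. There is $c>0$ depending only on $d$ such that, for $q=z^2$ and uniformly over $z$ in compact subsets of $(0,\infty)$,
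\begin{equation}\label{eq:main}
P(\psi_{\min}\le\psi_0\le\psi_{\max})=P(\chi^2_1\le z^2)-\nu(z)\left\{\frac{A(z)}n+\frac{(2+\phi_3)\gamma a_n}{3\sqrt n}z^3+b_nz\right\}+O(r^{2+c}),
\end{equation}
where
\begin{align*}
A(z)={}&\Big(\frac{\mu_4}2-\frac{\gamma^2}3\Big)z+\frac{(2+\phi_3)^2\gamma^2}{36}z^5\\
&+\Big\{\frac{(1+\phi_3)(2+\phi_3)\gamma^2}9+\frac{(\phi_4-3\phi_3^2-4\phi_3-2)\mu_4}{12}+\frac{(2+\phi_3)^2}4\Big\}z^3 .
\end{align*}
The same holds if $\psi_{\max}$ is replaced by $\min_x\max_L\hat E[L\ell_x]$.
\end{thm}

The term $A(z)/n$ is the known one for a mean. The whole effect of the optimization is carried by $a_n$ and $b_n$.

\subsection{Examples}

\paragraph{Example 1: Conditional value-at-risk}
Let $\ell(x,\xi)=x+(\xi-x)_+/\tau$, and let $\X$ be a compact interval containing the upper $\tau$-quantile $x^*$, possibly as an endpoint. Suppose $\xi$ has all moments and a density bounded below near $x^*$. Then Assumptions \ref{as:lip} and \ref{as:dens} hold with $p=2$. The density need not be continuous. The newsvendor problem is similar.

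\paragraph{Example 2: Two-stage linear programs}
With complete fixed recourse and a random right-hand side, $\ell(x,\xi)=b^\top x+\max_j\pi_j^\top(\xi-Cx)$ for finitely many dual vertices $\pi_j$. Suppose $\xi$ has all moments, and a density bounded below on a ball where one nonzero vertex is the unique maximizer at $x^*$. Then only the growth condition remains to be checked, whatever the compact set $\X$.

\section{Coverage Error Reduction}\label{sec:red}

Let $z=\Phi^{-1}(1-\alpha/2)$. Since $P(\chi_1^2\le z^2(1+B))=1-\alpha+z\nu(z)B+O(B^2)$, Theorem \ref{thm:main} gives a correction that does not depend on the level.

\begin{corollary}\label{cor:bart}
Let Assumptions \ref{as:phi}--\ref{as:dens} hold. Suppose that $(\phi_3,\phi_4)=(-2,6)$, as for EL, or that $p>2$. With
\[
q=z^2\Big\{1+\frac1n\Big(\frac{\mu_4}2-\frac{\gamma^2}3\Big)+b_n\Big\},
\]
the coverage is $1-\alpha+O(r^{2+c'})$ for some $c'>0$.
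\end{corollary}

For $p=2$ this is Corcoran's condition on $\phi$, which is already necessary for a mean. To estimate the correction, we need the problem to look alike at different small scales.

\begin{assumption}\label{as:lim}
The loss is defined and $\kappa$-Lipschitz near $x^*$ in $\mathbb R^d$, and almost surely has directional derivatives $\ell'(x^*;u,\xi)$. As $\tau\downarrow0$, the functions $u\mapsto\tau^{-p}\{F(x^*+\tau u)-F(x^*)\}$, set to $+\infty$ at infeasible points, epi-converge to a function $F_\infty$.
\end{assumption}

For $p=2$ the last condition is twice epi-differentiability (Rockafellar and Wets, 1998, Chapter 13). It allows active constraints with zero multipliers, and a jump of the density in Example 1.

\begin{proposition}\label{prop:lim}
Let Assumptions \ref{as:lip}--\ref{as:lim} hold. Let $\dot f_u$ be the residual of $\ell'(x^*;u,\cdot)/\sigma$ after regression on $1$ and $g$. Let $\Gamma$ be the centered Gaussian process with covariance $\operatorname{Cov}_0$, and let $u^*$ attain $M_\infty=-\min_u\{\Gamma(\dot f_u)+F_\infty(u)/\sigma\}$. Then
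\[
a_n/r\to EM_\infty,\qquad b_n/r^2\to E\big[M_\infty^2-E_0\dot f_{u^*}^2-1\{p=2\}\,\Gamma(g\dot f_{u^*})\big].
\]
\end{proposition}

The proof is in Appendix \ref{app:coef}. As a check, suppose that $p=2$, $F_\infty(u)=u^\top H_0u/2$, and the loss is almost surely differentiable at $x^*$. Let $v$ be the residual of $\nabla\ell(x^*,\cdot)$ on $1$ and $g$, and let $\Omega=H_0^{-1}E_0[vv^\top]/\sigma$. Then
\[
nb_n\to\tfrac14(\operatorname{tr}\Omega)^2-\tfrac12\operatorname{tr}\Omega^2+E_0[g\,v^\top H_0^{-1}v]/\sigma .
\]
This agrees with the general formula of He and Lam for the second influence function $-\nabla\ell(x^*,\xi)^\top H_0^{-1}\nabla\ell(x^*,\xi')$. (Their optimization example prints this function with an extra factor 2.)

The next correction uses calibration (Loh, 1987) and extrapolation in the sample size (Bickel and Yahav, 1988). Split the data into $\lfloor n/m\rfloor$ batches of size $m$. Compute the DRO interval with $q=z^2$ on each batch, and let $\hat c$ be the fraction of these intervals that contain $\psi(\hat P)$.

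\begin{corollary}\label{cor:data}
Let Assumptions \ref{as:phi}--\ref{as:lim} hold, and let $m\to\infty$ with $m\le n^{1/5}$. The DRO interval on the full sample with
\[
\hat q=z^2\max\Big\{\frac12,\ 1+\Big(\frac mn\Big)^{1/(p-1)}\frac{1-\alpha-\hat c}{z\nu(z)}\Big\}
\]
has coverage $1-\alpha+o(r_n^2)$. For $p=2$ the error is $o(n^{-1})$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} and Proposition \ref{prop:lim}, the batch coverage is $1-\alpha-z\nu(z)(B+o(1))r_m^2$ for a constant $B$. Section \ref{sec:reduce} shows that the expansion for each endpoint is unchanged when the target moves by at most $m^{-2}\le r_m^3/\sqrt m$.

With probability $1-O(n^{-2})$ we have $|\psi(\hat P)-\psi_0|\le m^{-2}$. Then $\hat c$ lies between the fraction of intervals that contain $[\psi_0-m^{-2},\psi_0+m^{-2}]$ and the fraction that meet it. By Hoeffding's inequality, both fractions are within $n^{-2/5}\log n=o(r_m^2)$ of their means with probability $1-O(n^{-2})$. On these events $\hat q$ lies between two deterministic sequences of the form $z^2\{1+(B+o(1))r_n^2\}$. The intervals increase with $q$, so Theorem \ref{thm:main} applied to both sequences gives the claim.
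\end{proof}

\section{Comparison with the Delta Method}\label{sec:delta}

The delta method interval is $\psi(\hat P)\pm z\hat\sigma/\sqrt n$, where $\hat\sigma^2$ is the sample variance of the loss at the empirical solution. For both methods, optimization changes each tail probability by $O(r)$. For DRO these changes cancel, because \eqref{eq:f} makes $M$ asymptotically independent of $\sqrt n\hat Eg$. For the delta method they need not cancel.

\begin{proposition}\label{prop:delta}
Let $p\ge2$, let $\xi=(\xi^1,\xi^2)$ be standard normal, and let
\[
\ell(x,\xi)=|x|^p/p+(1-x)\xi^1+x\xi^2,\qquad \X=[0,1/2].
\]
Assumptions \ref{as:lip}--\ref{as:lim} hold. The delta method interval has coverage $1-\alpha-(C_{p,\alpha}+o(1))r$ with $C_{p,\alpha}>0$. The EL interval has coverage error of exact order $r^2$. For $p=2$ and $G\sim N(0,1)$, the two coverages are
\[
1-\alpha-\frac{\nu(z)E(z^2-G^2)_++o(1)}{2\sqrt n}\qquad\text{and}\qquad 1-\alpha-\frac{11z\nu(z)+o(1)}{8n}.
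\]
\end{proposition}

\begin{proof}
Convex combinations of the losses are normal with variance in $[1/2,1]$, and the other assumptions are immediate. We use the notation $O_\prec$ of Section \ref{sec:road}. Let $(Z,G)=\sqrt n\hat E\xi$ and $a=1/(p-1)$. Put $u(y)=(y-G)_+^a$ and $w(y)=u(y)G+u(y)^p/p$. Outside a negligible event the empirical solution is $ru(Z)$, and
\[
\sqrt n\,\psi(\hat P)/\hat\sigma=\{Z+rw(Z)\}/s+O_\prec(r^2),
\]
where $s$ is the sample standard deviation of $\xi^1$. The variables $Z,G,s$ are independent, and $Es=1+O(n^{-1})$. When $Z-y=O_\prec(r)$ we have $w(Z)=w(y)+O_\prec(r^a)$. Hence the statistic has distribution function
\[
E\Phi(ys-rw(y))+o(r)=\Phi(y)-r\nu(y)Ew(y)+o(r).
\]
Let $\bar u(y)=Eu(y)$. Since $w'(y)=yu'(y)$,
\[
C_{p,\alpha}=\nu(z)\int_0^zy\{\bar u'(y)-\bar u'(-y)\}\,dy,\qquad \bar u'(y)=\int_0^\infty av^{a-1}\nu(y-v)\,dv .
\]
The first integrand is positive, and $\bar u'=\Phi$ when $p=2$.

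For EL, $\dot f_u=u\xi^2$, and Proposition \ref{prop:lim} gives
\[
b_n/r^2\to(1-1/p)^2EG_+^{2+2a}-EG_+^{2a}=-p^{-2}EG_+^{2a}.
\]
Also $A(z)=3z/2$. For $p=2$ the total coefficient is $3/2-1/8$. For $p>2$ the nonzero term $b_n$ dominates.
\end{proof}

Thus the rate $r^2$ in Theorem \ref{thm:main} is sharp for every $p$, and the rate $n^{-1}$ can fail without quadratic growth.

\section{Limitations and Possible Generalizations}\label{sec:open}

Our exponent $c$ is small, and we do not know the best remainder. Corollary \ref{cor:data} is an asymptotic statement for a fixed problem. Its batches are very small, and we make no claim about its performance at moderate sample sizes. Multiple solutions change the first-order limit and are not covered. Expected-value constraints lead to a saddle value in place of a maximum, so our convexity argument does not apply to them directly.

\section{Technical Developments for Edgeworth Expansion}\label{sec:edge}

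\subsection{The Roadmap}\label{sec:road}

Put $\eps=n^{-1/2}=r^{p-1}\le r$ and $\G=\sqrt n(\hat E-E_0)$. We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_j=O(n^{\iota}b)$ for all $j\ge1$ and $\iota>0$. A quantity or probability is \emph{negligible} if it is $O(n^{-j})$ for all $j$. The letter $R$ denotes a deterministic factor with $R\prec1$, which may change between occurrences. If $Y\prec b$, then $|Y|\le Rb$ outside a negligible event.

Consider $n^{O(1)}$ functions with envelope $O_\prec(1)$ and $L^2$ norms at most $b$. Rosenthal's inequality and a union bound give
\begin{equation}\label{eq:max}
\max|\G h|\prec b+\eps .
\end{equation}
By taking a net, this extends to Lipschitz families indexed by bounded sets. Similarly, a block of $n\rho^2$ observations contributes $O_\prec(\rho)$ to these sums. Finally, set
\[
K=9(d+1)(d+2)+1,\qquad\theta=r^{1/(36K+108)},\qquad\text{so that}\quad r^{1/12}=\theta^{3K+9}.
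\]

We consider objects that may depend on $n$ and satisfy the following conditions.
\begin{enumerate}
\item[(i)] $k$ is a function with $E_0k=0$ and $E_0k^2=1$, and $w$ is a vector of centered functions of fixed length. Each of their moments is bounded in $n$. $Q$ is a quadratic form with bounded coefficients.
\item[(ii)] $U\subset\mathbb R^d$ contains $0$, has $n^{O(1)}$ points and has diameter $O_\prec(1)$. The functions $h=(h_u)_{u\in U}$ satisfy $h_0=0$, $E_0h_u=E_0[kh_u]=0$, and $|h_u-h_{u'}|\le\kappa'|u-u'|$ with $\kappa'\prec1$. The numbers $a(u)$ satisfy $\max|a(u)|\prec1$.
\item[(iii)] For each $\tau_0>0$, $|E_0e^{i\tau(k-r\pi\cdot h)}|$ is bounded away from $1$, uniformly over large $n$, probability vectors $\pi$ on $U$, and $\tau_0\le|\tau|\le r^{-2}n^{-1/4}$.
\end{enumerate}
Define
\[
Z=\G k,\quad S=\G h,\quad W=\max_u\{S_u-a(u)\},\quad T=Z-rW+\eps^2Q(\G w).
\]
Call $u$ a \emph{near-maximizer} if $S_u-a(u)\ge W-r^{1/4}$. Let $\hat u$ be a near-maximizer outside a negligible event, and put
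\[
I_1=E\,\G(kh_{\hat u}),\qquad I_2=E\,E_0[k^2h_{\hat u}].
\]
Let $\bar Q(y)=E[Q(\Gamma w)\mid\Gamma k=y]$. With $\He_j$ the Hermite polynomials, let
\[
\Phi_n=\Phi-\nu\Big\{\frac{\eps E_0k^3}6\He_2+\frac{\eps^2(E_0k^4-3)}{24}\He_3+\frac{\eps^2(E_0k^3)^2}{72}\He_5\Big\}.
\]

\begin{thm}\label{thm:edge}
Under (i)--(iii), uniformly in $y$,
\begin{align}
P(T\le y)=\Phi_n(y)+\nu(y)\Big[&rEW\Big\{1+\frac{\eps E_0k^3}6\He_3(y)\Big\}-\frac{r^2EW^2}2y\notag\\
&+\frac{r\eps}2\{I_1y+I_2(y^2-1)\}-\eps^2\bar Q(y)\Big]+O_\prec(r^2\theta).\label{eq:edge}
\end{align}
Also $E\{Z\,E_0[k^2h_{\hat u}]\}\prec\theta$. There is an event $\Tie$ with $P(\Tie)\prec\theta$ and $\sup_yP(\Tie,|T-y|\le Rr^2)\prec r^2\theta$, outside which any two near-maximizers satisfy $\|h_u-h_{u'}\|_2\le\theta$.
\end{thm}

We replace $W$ by a smooth convex function $\Psi(S)$. The replacement is accurate except on the event $\Tie$, which contains the near ties between distant indices. We show that $\Tie$ is rare even when $T$ is close to $y$. We then analyze the characteristic function, by a differential equation at low frequencies and by conditioning at high frequencies.

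\subsection{Technical Lemmas}

\begin{lem}\label{lem:frame}
There are a set $\Xi$ with $P_0(\Xi)\prec\theta^{18}$ and a matrix $\Lambda$, whose rows $\Lambda_u$, $u\in U$, are probability vectors, with the following properties.
\begin{enumerate}
\item[(a)] $|\Lambda_u-\Lambda_{u'}|_2\le\theta^{-K}\|h_u-h_{u'}\|_2$. If $\|h_u-h_{u'}\|_2>\theta$, then $|\Lambda_u-\Lambda_{u'}|_2\ge\theta^K$.
\item[(b)] Outside $\Xi$ we have $|k|+|w|+|h|_\infty\le R$ and $h=\Lambda\mathbf c+\mathbf e$, where $|\mathbf c|_2\le R\theta^{-K}$ and $|\mathbf e|_\infty\le R\theta^9$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varrho=\theta^{9(d+2)}$, and call $u,u'$ close if $\|h_u-h_{u'}\|_2\le2\varrho$. Partition $U$ into $O_\prec(\theta^{-9d})$ cells of Euclidean diameter at most $\theta^9$. For each pair of cells containing a close pair, choose one such pair and put the set $\{|h_u-h_{u'}|>\theta^9\}$ into $\Xi$. Add the negligible set where $|k|+|w|+\kappa'>R$. Chebyshev's inequality gives $P_0(\Xi)\prec\theta^{-18d}\varrho^2\theta^{-18}=\theta^{18}$. Outside $\Xi$, the Lipschitz bound gives $|h_u-h_{u'}|\le R\theta^9$ for every close pair.

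Choose an $L^2$ $\varrho$-net $h_{u_1},\dots,h_{u_J}$ with $J\prec\varrho^{-d}$. Let $\Lambda_{uj}$ be proportional to $(2\varrho-\|h_u-h_{u_j}\|_2)_+$. The normalizing sum is at least $\varrho$, so the Lipschitz constant in (a) is at most $2J/\varrho\le\theta^{-K}$. Indices at distance greater than $4\varrho$ have rows with disjoint supports, and these rows are at least $J^{-1/2}$ apart. For (b), take $\mathbf c=(h_{u_j})_j$.
\end{proof}

Let $\zeta\sim N(0,I_J)$, $\beta=1/(r\theta)$ and $\eta=r\theta^{-K-8}$. For $\by\in\mathbb R^U$ define
\[
\Psi(\by)=\beta^{-1}E_\zeta\log\sum_u\exp\beta\{\by_u-a(u)+\eta\Lambda_u\cdot\zeta\},\qquad H=\nabla^2\Psi .
\]
The function $\Psi$ is convex and its gradient is a probability vector. Put
\[
[\bx]=\inf\{|\mathbf c|_2/\eta+\beta|\mathbf e|_\infty:\bx=\Lambda\mathbf c+\mathbf e\}.
\]
By Lemma \ref{lem:frame}, $[h(\xi)]\le R\theta^8/r$ outside $\Xi$. We will use
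\begin{equation}\label{eq:der}
|\nabla^j\Psi(\by)[\bx,\dots,\bx]|\le C_j|\bx|_\infty[\bx]^{j-1},\qquad H(\by+\bx)\succeq e^{-2\beta|\bx|_\infty}H(\by).
\end{equation}
For $[\bx]\le R\theta^8$ we also have, up to a negligible multiple of $|\bx_1|_\infty|\bx_2|_\infty$,
\begin{equation}\label{eq:stable}
\big|\{H(\by+\bx)-H(\by)\}[\bx_1,\bx_2]\big|\le R\theta^8\big(H(\by)[\bx_1,\bx_1]\,H(\by)[\bx_2,\bx_2]\big)^{1/2}.
\end{equation}

To see these bounds, note that for fixed $\zeta$ the $j$th derivative is $\beta^{j-1}$ times a joint cumulant under the Gibbs weights on $U$. Keep one derivative along $\bx$, split the others along $\Lambda\mathbf c$ and $\mathbf e$, and move those along $\Lambda\mathbf c$ onto the Gaussian density. This gives the first bound. A shift by $\bx$ changes the Gibbs weights, and hence all variances, by a factor within $e^{\pm2\beta|\bx|_\infty}$. This gives the second. For \eqref{eq:stable}, treat $\mathbf e$ in the same way. A shift by $\Lambda\mathbf c$ multiplies the Gaussian density by $1+O(R\theta^8)$ outside $\{|\mathbf c\cdot\zeta|>|\mathbf c|_2\log n\}$, and this set is negligible under both Gaussian laws.

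We next set up the differential equation. Throughout the rest of this subsection, $|s|\le s_1:=\theta^2/r$, so that $|s|\eps\le\theta^2$. Let
\[
X=\eps h(\xi_1),\quad S_0=S-X,\quad Z_0=Z-\eps k(\xi_1),\quad \omega(s)=E_0e^{is\eps k},
\]
and let $v_s=(k-\bar k_s)e^{is\eps k}$, where $\bar k_s=E_0[ke^{is\eps k}]/\omega(s)$. Then $E_0v_s=0$, $\bar k_s=O(|s|\eps)$, and
\[
v_s=k+is\eps(k^2-1)+O(s^2\eps^2)\quad\text{in }L^2 .
\]
For a symmetric statistic $Y$, put $m_Y(s)=E[Ye^{isZ}]$. If $Y_0$ does not depend on $\xi_1$, symmetry gives
\begin{equation}\label{eq:ode}
e_Y(s):=m_Y'(s)-n\frac{\omega'(s)}{\omega(s)}m_Y(s)=\frac i\eps E\big[v_s(\xi_1)e^{isZ_0}(Y-Y_0)\big].
\end{equation}
Since $n\omega'/\omega=-s+O(s^2\eps)$, we obtain
\begin{equation}\label{eq:solve}
m_Y(s)=\omega(s)^nEY+\int_0^s\frac{\omega(s)^n}{\omega(s')^n}e_Y(s')\,ds',\qquad \Big|\frac{\omega(s)^n}{\omega(s')^n}\Big|\le e^{-(s^2-s'^2)/4}.
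\end{equation}
In particular, the integral is at most $C\sup|e_Y|/(1+|s|)$ in modulus.

\begin{lem}\label{lem:crude}
Let $Y=\Upsilon(S)$, where $\Upsilon$ is convex and $1$-Lipschitz for $|\cdot|_\infty$. Then $m_Y(s)-\omega^nEY\prec\eps$. Here $h$ may be any family of $n^{O(1)}$ centered functions orthogonal to $k$ with envelope $O_\prec(1)$.
\end{lem}

\begin{proof}
Fix a measurable subgradient $\nabla\Upsilon$, and put
\[
\Delta=\{\nabla\Upsilon(S)-\nabla\Upsilon(S_0)\}\cdot X,\qquad \Delta'=\Upsilon(S)-\Upsilon(S_0)-\nabla\Upsilon(S_0)\cdot X .
\]
Convexity gives $0\le\Delta'\le\Delta\le2|X|_\infty$. Independence and symmetry give
\begin{equation}\label{eq:pos}
E\Delta=E[\nabla\Upsilon(S)\cdot X]=n^{-1}E[\nabla\Upsilon(S)\cdot S]\prec\eps^2 .
\end{equation}
By orthogonality, $|E_0[v_sh]|_\infty\prec|s|\eps$. Thus \eqref{eq:ode} gives $e_Y(s)\prec(1+|s|)\eps$, and \eqref{eq:solve} concludes.
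\end{proof}

Let $W_\lambda=E_\zeta\max_u\{S_u-a(u)+\lambda\Lambda_u\cdot\zeta\}$. Define $D=W_{r^{1/6}}-W\ge0$ and $\Tie=\{D>r^{1/4}\}$.

\begin{lem}\label{lem:tie}
\begin{enumerate}
\item[(a)] $P(\Tie)\prec\theta^{K+9}$, and $\sup_yP(\Tie,|T-y|\le r\eta\log n)\prec r^2\theta$.
\item[(b)] We have $0\le\Psi(S)-W\le\eta\log n$. Outside $\Tie$, $\Psi(S)-W\le Rr\theta$, and any two near-maximizers satisfy $\|h_u-h_{u'}\|_2\le\theta$.
\item[(c)] If $Y_u$ is $\G(kh_u)$, $E_0[k^2h_u]$ or $ZE_0[k^2h_u]$, then $E|\nabla\Psi(S)\cdot Y-Y_{\hat u}|\prec\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Replace the summands of $S$ one at a time by Gaussian vectors with the same covariance, using a soft maximum with parameter $n^{1/6}$. Its third derivative is at most $Cn^{1/3}|\bx|_\infty^3$, so $ED$ changes by $O_\prec(n^{-1/6})$.

The Sudakov--Fernique inequality says that, of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Chatterjee, 2005). By Lemma \ref{lem:frame}(a), the increments of $\Gamma h+r^{1/6}\Lambda\zeta$ are dominated by those of $(1+r^{1/3}\theta^{-2K})\Gamma h$. Therefore
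\[
ED\prec r^{1/3}\theta^{-2K}=r^{1/4}\theta^{K+9},
\]
which bounds $P(\Tie)$.

For the second bound we use Esseen's concentration inequality (Petrov, 1995, Chapter 1). It states that a finite positive measure $\mu$ satisfies $\mu[y-b,y+b]\le Cb\int_{|s|\le1/b}|\hat\mu(s)|\,ds$. Let $\rho\ge r/\theta$ and $b\ge r^2$. By (iii) and $h_0=0$, the contribution to $Z$ of $\lceil n\rho^2\rceil$ observations falls in a given interval of length $b$ with probability $O(b/\rho)$.

Take $b=r\eta\log n$ and first $\rho=r/\theta$. Deleting the block changes $T-Z$ by $O_\prec(r\rho)$, which is far smaller than $b$. It changes $Z$ and $D$ by $O_\prec(\rho)$. Condition on the other observations, integrate over the block, and then restore it. Since $T-Z\prec r$, up to negligible terms
\[
P(|T-y|\le b,\ D>r^{1/4})\le C\frac b\rho\,P(|Z-y|\le R\rho,\ D>r^{1/4}/2).
\]
The same argument with $\lceil nr\rceil$ observations bounds the last probability by
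\[
R\rho r^{-1/2}P(|Z-y|\le Rr^{1/2},\ D>r^{1/4}/4).
\]
Finally, apply Esseen's inequality to the measure $E[D;Z\in\cdot\,]$, and Lemma \ref{lem:crude} to both terms of $D$. This gives
\[
E[D;|Z-y|\le Rr^{1/2}]\prec r^{1/2}ED+\eps\prec r^{3/4}\theta^{K+9}.
\]
With Markov's inequality, the three bounds combine to $O_\prec(b\theta^{K+9})=O_\prec(r^2\theta)$.

(b) We have $W\le\Psi(S)\le W_\eta+\beta^{-1}\log|U|$ and $W_\eta-W\le\eta\sqrt{2\log|U|}$. Convexity in $\lambda$ gives $W_\eta-W\le\eta r^{-1/6}D$, which is at most $r\theta$ outside $\Tie$. Keeping only two near-maximizers in the maximum gives
\[
D\ge r^{1/6}|\Lambda_u-\Lambda_{u'}|_2/\sqrt{2\pi}-r^{1/4}.
\]
Outside $\Tie$ this forces $|\Lambda_u-\Lambda_{u'}|_2\le Cr^{1/12}<\theta^K$. Now use Lemma \ref{lem:frame}(a).

(c) Both $\eta$ and $1/\beta$ are smaller than $r^{1/4}$ by a power of $n$. So $\nabla\Psi(S)$ puts negligible mass outside the near-maximizers. By \eqref{eq:max}, $\max|Y_u|\prec1$, and $|Y_u-Y_{u'}|\prec\theta$ uniformly over pairs with $\|h_u-h_{u'}\|_2\le\theta$. Apply (a) and (b).
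\end{proof}

The next lemma is the main step. It shows that, to the accuracy we need, the regression of the maximum on $Z$ is a quadratic polynomial.

\begin{lem}\label{lem:reg}
Write $\Psi=\Psi(S)$. We have $E\{ZE_0[k^2h_{\hat u}]\}\prec\theta$ and
\begin{equation}\label{eq:reg1}
m_\Psi(s)=\omega^n\Big[E\Psi+\frac\eps2\{isI_1+(is)^2I_2\}\Big]+O_\prec\Big(\frac{\eps\theta}{1+|s|}\Big).
\end{equation}
Uniformly over $\chi:\mathbb R\to\mathbb C$ with $\chi(0)=\chi'(0)=0$ and $|\chi''|\le1$,
\begin{equation}\label{eq:reg2}
m_{\chi(\Psi)}(s)=\omega^nE\chi(\Psi)+O_\prec\Big(\frac{\eps/\theta}{1+|s|}\Big).
\end{equation}
\end{lem}

\begin{proof}
Define $\Delta,\Delta'$ as in Lemma \ref{lem:crude} with $\Upsilon=\Psi$. Put $H_\lambda=H(S_0+\lambda X)$, so that
\[
\Delta=\int_0^1H_\lambda[X,X]\,d\lambda,\qquad\Delta'=\int_0^1(1-\lambda)H_\lambda[X,X]\,d\lambda .
\]
For $v\in L^2(P_0)$ write $\langle v\rangle=E_0[vh]$ and $Y_v=\nabla\Psi(S)\cdot\langle v\rangle$, and let $Y_{v,0}=\nabla\Psi(S_0)\cdot\langle v\rangle$. Note that $\langle1\rangle=\langle k\rangle=0$. Complex $v$ are split into real and imaginary parts.

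\emph{Step 1: average Hessian bounds.} Apply \eqref{eq:pos} to $\Psi(\cdot+\by)$. Since $\beta|X|_\infty\prec1/\theta$, the second bound in \eqref{eq:der} gives the first estimate below. The second follows from it by the Cauchy--Schwarz inequality. Uniformly in deterministic $\by$,
\begin{equation}\label{eq:hess}
EH(S_0+\by)[X,X]\prec\eps^2/\theta,\qquad EH(S_0+\by)[\langle v\rangle,\langle v\rangle]\prec\|v\|_2^2/\theta .
\end{equation}
Now $Y_v-Y_{v,0}=\int_0^1H_\lambda[X,\langle v\rangle]\,d\lambda$. Use Cauchy--Schwarz, \eqref{eq:pos}, and \eqref{eq:hess} conditionally on $\xi_1$. For every $v'\in L^2(P_0)$,
\begin{equation}\label{eq:mixed}
E|v'(\xi_1)(Y_v-Y_{v,0})|\prec\eps\theta^{-1/2}\|v\|_2\|v'\|_2 .
\end{equation}
By symmetry, \eqref{eq:max} and \eqref{eq:mixed},
\[
E[1_\Xi(\xi_1)\Delta]=\eps^2E[\nabla\Psi(S)\cdot\G(1_\Xi h)]+\eps E[Y_{1_\Xi}-Y_{1_\Xi,0}]\prec\eps^2\theta .
\]
For $\xi_1\notin\Xi$ we have $[X]\le R\theta^8$, so \eqref{eq:stable} compares $H_\lambda$ with $H(S_0)$. Together these facts give
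\begin{equation}\label{eq:trap}
E|\Delta'-\Delta/2|\prec\eps^2\theta .
\end{equation}

\emph{Step 2: proof of \eqref{eq:reg2}.} Write $\langle v_s\rangle=s\eps\langle v\rangle$ with $\|v\|_2\le C$. Let $Y=\chi'(\Psi)Y_v$ and $Y_0=\chi'(\Psi(S_0))Y_{v,0}$. Taylor's formula, \eqref{eq:ode} and \eqref{eq:pos} give
\[
e_{\chi(\Psi)}(s)=is\eps E[e^{isZ_0}Y_0]+O_\prec(\eps).
\]
Keep $v$ fixed. By \eqref{eq:mixed}, $e_Y\prec\theta^{-1/2}$, so $m_Y(s)\prec\theta^{-1/2}/(1+|s|)$. Also $\omega E[e^{isZ_0}Y_0]=m_Y(s)+O_\prec(\eps\theta^{-1/2})$. Hence $e_{\chi(\Psi)}\prec\eps\theta^{-1/2}$, and \eqref{eq:solve} gives \eqref{eq:reg2}.

\emph{Step 3: $e_{Y_v}\prec\theta$ when $\|v\|_2\le C$.} In \eqref{eq:ode}, replace $v_s$ by $k1_{\Xi^c}$. The two differ by $O_\prec(\theta^2)$ in $L^2$, so by \eqref{eq:mixed} the error is $O_\prec(\theta^{3/2})$. Next replace $H_\lambda$ by $H(S_0)$. By \eqref{eq:stable} and \eqref{eq:hess} the error is $O_\prec(\theta^7)$. After integrating over $\xi_1$, what remains is
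\[
iE\big\{e^{isZ_0}H(S_0)[\langle k1_{\Xi^c}\rangle,\langle v\rangle]\big\}.
\]
Since $\langle k1_{\Xi^c}\rangle=-\langle k1_\Xi\rangle$, this is $O_\prec(\theta^8)$ by \eqref{eq:hess}.

Let $Y_*=Y_{k^2}$, so that $EY_*=I_2+O_\prec(\theta)$ by Lemma \ref{lem:tie}(c). The bound just proved, \eqref{eq:ode} and \eqref{eq:solve} give
\begin{equation}\label{eq:zy}
m_{ZY_*}(s)=-im_{Y_*}'(s)=is\omega^nI_2+O_\prec(\theta).
\end{equation}
At $s=0$, with Lemma \ref{lem:tie}(c), this proves the first assertion of the lemma.

Let $\tilde v$ be either $v_s$ or $ke^{is\eps k}$. Then $\langle\tilde v\rangle=s\eps\langle v\rangle$ with $v=ik^2+O(|s|\eps)$ in $L^2$. Apply the bound $e_{Y_v}\prec\theta$ to this $v$, and pass from $Y_v$ to $Y_{v,0}$ as in Step 2. We obtain
\begin{equation}\label{eq:star}
E[e^{isZ_0}Y_{\tilde v,0}]=\eps\{is\omega^nI_2+O_\prec(\theta)\}.
\end{equation}

\emph{Step 4: the gradient along a second process.} The family $h'=kh-k\langle k^2\rangle$ is centered and orthogonal to $k$. Put $S'=\G h'$ and
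\[
Y'=\nabla\Psi(S)\cdot S'=\nabla\Psi(S)\cdot\G(kh)-ZY_*.
\]
Let $W'=\max_u\{S_u+r^{1/2}S'_u-a(u)\}$. The quotient $(W'-W)/r^{1/2}$ lies between the values of $S'$ at the maximizers defining $W$ and $W'$. Outside a negligible event, both are near-maximizers. By Lemma \ref{lem:tie}(c), the quotient is within $O_\prec(\theta)$ of $Y'$ in $L^1$. Apply Lemma \ref{lem:crude} to $W$ and $W'$, and note that $\eps/r^{1/2}\le\theta$. This gives
\begin{equation}\label{eq:yp}
m_{Y'}(s)=\omega^nEY'+O_\prec(\theta)=\omega^nI_1+O_\prec(\theta).
\end{equation}

\emph{Step 5: proof of \eqref{eq:reg1}.} By \eqref{eq:ode}, \eqref{eq:trap} and $\bar k_s=O(\theta^2)$,
\[
e_\Psi(s)=iE[e^{isZ_0}Y_{v_s,0}]+\frac i{2\eps}E[k(\xi_1)e^{isZ}\Delta]+O_\prec(\eps\theta).
\]
With $\tilde v=ke^{is\eps k}$, symmetry gives
\[
\eps^{-1}E[k(\xi_1)e^{isZ}\Delta]=\eps\{m_{Y'}(s)+m_{ZY_*}(s)\}-E[e^{isZ_0}Y_{\tilde v,0}].
\]
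Substituting \eqref{eq:zy}--\eqref{eq:yp} yields $e_\Psi(s)=i\eps\omega^n(isI_2+I_1/2)+O_\prec(\eps\theta)$. Integrate using \eqref{eq:solve}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}

Let $\tilde T=Z-r\Psi(S)+\eps^2Q(\G w)$. We first prove \eqref{eq:edge} for $\tilde T$, with $\Psi$ in place of $W$. Esseen's smoothing inequality (Petrov, 1995, Chapter 5) bounds the error by
\[
C\int_{|s|\le s_2}\frac{|Ee^{is\tilde T}-\Theta(s)|}{|s|}\,ds+\frac C{s_2},\qquad s_2=\frac1{r^2\theta},
\]
where $\Theta$ is the Fourier--Stieltjes transform of the proposed expansion.

\subsubsection{Low frequencies}
Let $|s|\le s_1$, and write $Q=Q(\G w)$. We have $e^{-isr\Psi}=1-isr\Psi+s^2r^2\chi(\Psi)$, where $\chi$ satisfies the conditions of Lemma \ref{lem:reg} and $E\chi(\Psi)=-E\Psi^2/2+O_\prec(|s|r)$. Hence
\[
Ee^{is\tilde T}=\omega^n-isr\,m_\Psi+s^2r^2m_{\chi(\Psi)}+is\eps^2m_Q+is^2r\eps^2m_Y+O(s^2\eps^4),
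\]
with $Y=Q\,(e^{-isr\Psi}-1)/(sr)$. Deleting $\xi_1$ changes $Y$ by $O_\prec(\eps)$. So \eqref{eq:ode} and \eqref{eq:solve} give $m_Y\prec1/(1+|s|)$.

Expanding the quadratic form over pairs of observations gives
\[
m_Q(s)=E[Q(\Gamma w)e^{is\Gamma k}]+O(\eps e^{-s^2/8}).
\]
Insert Lemma \ref{lem:reg} and the cumulant expansion of $\omega^n$. The transform of $-\He_{j-1}\nu$ is $(is)^je^{-s^2/2}$, so the main terms add up to $\Theta$. The errors give
\[
\frac{|Ee^{is\tilde T}-\Theta(s)|}{|s|}\prec\frac{r\eps\theta}{1+|s|}+\frac{r^2\eps}\theta+r\eps^2+|s|\eps^4+r^3e^{-s^2/8}.
\]
The integral over $|s|\le\theta^2/r$ is $O_\prec(r^2\theta)$.

\subsubsection{High frequencies}
Let $s_1\le|s|\le s_2$. Here $\Theta(s)$ is negligible. Take a block of $m=\lceil n\rho^2\rceil$ observations, with $\rho=r\theta^{-3}$. Condition on the observations outside the block, and on the indices and values of those inside it that lie in $\Xi$. Outside a negligible event, at least $m/2$ observations remain. They are i.i.d.\ from $P_0(\cdot\mid\Xi^c)$, whose expectation we denote by $E'$.

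Write $\mathbb G'v=\eps\sum\{v(\xi_i)-E'v\}$, summing over the remaining observations. Then $S=S_1+\mathbb G'h$ and $\G w=V_1+\mathbb G'w$, with $S_1$ and $V_1$ fixed by the conditioning. We may assume $|V_1|\le R$. Thus
\[
\tilde T=\text{constant}+\mathbb G'l+N,\qquad l=k-r\nabla\Psi(S_1)\cdot h+\eps^2\nabla Q(V_1)\cdot w,
\]
where $N$ collects the nonlinear terms.

By Lemma \ref{lem:frame}(b), $|\mathbb G'h|_\infty\prec\rho$ and $[\mathbb G'h]\prec\rho\theta^8/r=\theta^5$. By \eqref{eq:der}, the Taylor term or remainder of order $j\ge2$ in $sr\Psi$ is
\[
O_\prec(s_2r\rho\,\theta^{5(j-1)})=O_\prec(\theta^{5j-9}).
\]
Also $s\eps^2Q(\mathbb G'w)\prec\theta$. Expand $\Psi$ and then $e^{isN}$ to a high fixed order. This approximates $e^{isN}$ in $L^1$, within any prescribed power of $1/n$, by a polynomial of bounded degree in $(\mathbb G'h,\mathbb G'w)$.

That polynomial is a sum of $n^{O(1)}$ terms of size $n^{O(1)}$, each involving $O(1)$ observations. Integrating over the other observations bounds its contribution by
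\[
n^{O(1)}|E'e^{is\eps l}|^{m/2-O(1)}.
\]
For $|\tau|\le\eps s_2$ we have $|E'e^{i\tau l}|\le\exp\{-c_1\min(\tau^2,1)\}$ for some $c_1>0$. For small $\tau$ this holds because $l$ has variance tending to $1$ and a bounded third moment. For the other $\tau$ it follows from (iii), because $P_0(\Xi)\to0$ and $R\eps^2\tau\to0$. Since $m\min(s^2\eps^2,1)\ge\theta^{-2}$, the characteristic function is negligible in this range.

\subsubsection{Removing the smoothing}
By Lemma \ref{lem:tie}, $E\Psi-EW$ and $E\Psi^2-EW^2$ are $O_\prec(r\theta)$. The events $\{T\le y\}$ and $\{\tilde T\le y\}$ can differ only on
\[
\{|\tilde T-y|\le Rr^2\theta\}\ \cup\ \big(\Tie\cap\{|T-y|\le r\eta\log n\}\big).
\]
Both sets have probability $O_\prec(r^2\theta)$, the first by the expansion for $\tilde T$ and the second by Lemma \ref{lem:tie}(a). This proves \eqref{eq:edge}. The other assertions are contained in Lemmas \ref{lem:tie} and \ref{lem:reg}. \qed

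\section{Technical Developments for Bartlett Correction}\label{sec:proof}

We now prove Theorem \ref{thm:main}. The bounds on $a_n$ and $b_n$ are in Appendix \ref{app:coef}. Pathwise statements below hold outside a negligible event.

\subsection{Localization and Stochastic Expansion}

Since $\phi(y)\ge c_2\min\{(y-1)^2,|y-1|\}$ for some $c_2>0$, feasible weights satisfy $\sum_i(L_i-1)^2\le C$. With \eqref{eq:max}, this gives for all $x$ and all feasible $L$
\[
\hat E[L(\ell_x-\ell_{x^*})]\ge F(x)-\psi_0-R\eps(|x-x^*|+r).
\]
Let $\X_n=\{x:F(x)-\psi_0\le R_1r^p\}$, with $1\le R_1\prec1$. Outside $\X_n$, the growth condition gives $F(x)-\psi_0\ge C^{-1}R_1^{1/2}\eps(|x-x^*|+r)$. So for $R_1$ large enough, every weighted problem is solved in $\X_n$. By Appendix \ref{app:coef}, we may also assume $\hat x\in\X_n$. On $\X_n$ we have $|x-x^*|\prec r$ and $\sqrt nE_0f_x\prec r$.

Let $\mathcal R_t(v)$ be the maximum of $\hat E[Lv]$ over the ball with $q=t^2$ if $t>0$, and the minimum if $t<0$. Let $t>0$, $\hat Ev=0$, $\hat Ev^2=1$ and $\max_i|v(\xi_i)|\le R$. Convex duality (Ben-Tal et al., 2013) gives
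\[
\mathcal R_t(v)=\inf_{\lambda>0}\frac{t^2\eps^2/2+\mathcal K(\lambda)}\lambda,\qquad \mathcal K(\lambda)=\inf_b\{b+\hat E\phi^*(\lambda v-b)\}.
\]
The conjugate is $\phi^*(y)=y+y^2/2+c_3y^3+(3\phi_3^2-\phi_4)y^4/24+O(|y|^5)$, where $c_3=-\phi_3/6$. For $\lambda=O(\eps)$ it follows that
\[
\mathcal K(\lambda)=\frac{\lambda^2}2+c_3\lambda^3\hat Ev^3+\lambda^4\Big\{\frac{3\phi_3^2-\phi_4}{24}\hat Ev^4-\frac{\phi_3^2}8\Big\}+O(R\lambda^5).
\]
The dual objective is convex in $1/\lambda$, so its minimum is the local one at $\lambda=t\eps+O(R\eps^2)$. Therefore
\begin{gather*}
\sqrt n\,\mathcal R_t(v)=t+\eps c_3t^2\hat Ev^3+\eps^2t^3C_3(\hat Ev^3,\hat Ev^4)+O(R\eps^3),\\
C_3(\gamma,\mu_4)=\frac{(3\phi_3^2-\phi_4)\mu_4}{24}-\frac{\phi_3^2}8-\frac{\phi_3^2\gamma^2}{18}.
\end{gather*}
Replacing $v$ by $-v$ covers $t<0$. This is the linear case of the expansion of He and Lam, with a uniform remainder.

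Let $f$ be in the convex hull of $\{f_x:x\in\X_n\}$. Put $\bar f=f-E_0f$ and $\gamma_f=E_0[g^2\bar f]$, which is $O_\prec(r)$. Since $E_0[g\bar f]=0$, the sample variance and third central moment of $g+f$ are
\begin{gather*}
1+\eps\G g^2+2\eps\G(g\bar f)+E_0\bar f^2-\eps^2(\G g)^2+O_\prec(r^3),\\
\gamma+\eps\G(g^3-3g)+3\gamma_f+O_\prec(r^2).
\end{gather*}
Substitution gives, uniformly in $f$,
\begin{equation}\label{eq:sto}
\sqrt n\,\mathcal R_t(g+f)=\G k_f+d_f+\eps^2Q+O_\prec(r^3),
\end{equation}
where, with $C_3=C_3(\gamma,\mu_4)$,
\begin{align*}
k_f&=g+\tfrac12\eps t(g^2-1)+\eps^2c_3t^2(g^3-3g-\gamma g^2)+(1+\eps tg)\bar f,\\
d_f&=t+\eps c_3\gamma t^2+\eps^2C_3t^3+\sqrt nE_0f+\tfrac12tE_0\bar f^2+3\eps c_3t^2\gamma_f,\\
Q&=-t\{(\G g)^2/2+(\G g^2)^2/8\}.
\end{align*}

\subsection{Reduction to Theorem \ref{thm:edge}}\label{sec:reduce}

Replace $\X_n$ by an $n^{-3}$-net containing $x^*$. This changes only the remainder. Use the subscripts $x$ and $*$ for $f=f_x$ and $f=0$. Define $\sigma_*=\|k_*\|_2$, $k=k_*/\sigma_*$, $\sigma_x=E_0[kk_x]$ and $y_t=-d_*/\sigma_*$. Then
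\begin{equation}\label{eq:sig}
\sigma_*=1+\tfrac12\eps t\gamma+O(\eps^2),\qquad\sigma_x=\sigma_*+\tfrac32\eps t\gamma_x+O_\prec(r^3).
\end{equation}
For $x=x^*+ru$, put
\[
h_u=(k-k_x/\sigma_x)/r,\qquad a(u)=(d_x/\sigma_x+y_t)/r,\qquad O_t(x)=r\{\G h_u-a(u)\}.
\]
Conditions (i) and (ii) hold by construction, with $w=(g,g^2-1)$.

To check (iii), let $v=g+\sum\pi_xf_x$. Then
\[
k-r\pi\cdot h=\sigma_*^{-1}(v+\tfrac12\eps tv^2)+\text{constant}+O_\prec(r^2).
\]
The last term changes the characteristic function by $o(1)$ in the range of (iii). The function $v$ is an affine image, with slope $(1+o(1))/\sigma$, of a convex combination of losses. By Assumption \ref{as:dens}, its law has a uniform component of fixed mass and width. That component lies in a bounded set, because $E_0v^2$ is bounded. On that set the map $y\mapsto y+\eps ty^2/2$ has derivative in $[1/2,2]$, so the image law also has such a component. This proves (iii).

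By \eqref{eq:sto},
\begin{equation}\label{eq:sign}
\sqrt n\,\mathcal R_t(g+f_x)/\sigma_x=T-y_t+\{\max O_t-O_t(x)\}+O_\prec(r^3).
\end{equation}
Let $\Pi(t)=P(T\le y_t)$, with $T$ constructed for this $t$. Positive rescaling of each loss preserves the sign of a minimum over $x$. Hence \eqref{eq:sign} and \eqref{eq:edge} give
\[
P(\psi_{\min}\le\psi_0)=\Pi(-z)+O_\prec(r^2\theta).
\]
Likewise, $\min_x\max_L\hat E[L\ell_x]<\psi_0$ has probability $\Pi(z)+O_\prec(r^2\theta)$. This event implies $\psi_{\max}<\psi_0$. Without convexity the converse can fail, so we bound the difference.

Suppose $\psi_{\max}<\psi_0$. By the minimax theorem, $\sqrt n\mathcal R_z(g+\sum\pi_xf_x)\le Rr^3$ for some probability vector $\pi$. The expansion \eqref{eq:sto} is affine in $f$ except for the term $E_0\bar f^2$. Let $x_z$ maximize $O_z$. The variance of $\bar f_x$ in $L^2$ under $\pi$ is at most $\sum\pi_x\|\bar f_x-\bar f_{x_z}\|_2^2$. So some $x$ satisfies
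\[
T-y_z+\{O_z(x_z)-O_z(x)\}\le z\|\bar f_x-\bar f_{x_z}\|_2^2+Rr^3\le Rr^2 .
\]
If also $T\ge y_z$, then $x$ is a near-maximizer. In that case $T-y_z\le Rr^2$ on $\Tie$, and $T-y_z\le Rr^2\theta$ outside $\Tie$. By Theorem \ref{thm:edge}, these events have probability $O_\prec(r^2\theta)$. Thus $P(\psi_{\max}<\psi_0)=\Pi(z)+O_\prec(r^2\theta)$, and
\begin{equation}\label{eq:cov}
P(\psi_{\min}\le\psi_0\le\psi_{\max})=\Pi(-z)-\Pi(z)+O_\prec(r^2\theta).
\end{equation}
Moving the target by at most $\eps r^3$ changes only the remainders above, as used in Corollary \ref{cor:data}.

\subsection{Evaluation of the Coefficients}

By \eqref{eq:cov}, we need only the odd part of $\Pi$. The construction also applies at $t=0$, where $O_0(x)=-\sqrt n\hat Ef_x$. From \eqref{eq:sig},
\begin{align*}
O_t(x)={}&(1-\tfrac12\eps t\gamma)O_0(x)-t\{\hat E[gf_x]+\tfrac12\hat Ef_x^2\}\\
&+\tfrac32\eps\gamma_x\{t\,\G g+(1-2c_3)t^2\}+O_\prec(r^3).
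\end{align*}
In particular $\max|O_t-O_0|\prec r^2$. So the net point closest to $\hat x$ can serve as $\hat u$ for every $t$, and each maximizer of $O_t$ is a near-maximizer at $t=0$.

Apply the last assertion of Theorem \ref{thm:edge} at $t=0$, together with \eqref{eq:max}. The values of $O_t-O_0$ at these two points then differ by $O_\prec(r^2\theta)$ in $L^1$. The same theorem gives $E[\gamma_{\hat x}\G g]\prec r\theta$. Put $b'=E\hat E[gf_{\hat x}]$ and $b''=E\hat Ef_{\hat x}^2$. Up to $O_\prec(r^2\theta)$,
\begin{gather*}
rEW=(1-\tfrac12\eps t\gamma)a_n-t(b'+b''/2)+\tfrac32\eps(1-2c_3)t^2E\gamma_{\hat x},\\
r^2EW^2=EM^2,\qquad r\eps I_1=-b',\qquad r\eps I_2=-\eps E\gamma_{\hat x}.
\end{gather*}
Since $-y_t=t+\eps\gamma(c_3-\frac12)t^2+O(\eps^2)$,
\[
\nu(y_t)\Big\{1+\frac{\eps E_0k^3}6\He_3(y_t)\Big\}=\nu(t)\Big[1+\eps\gamma\Big\{\frac{2+\phi_3}6t^3+\frac t2\Big\}\Big]+O(\eps^2).
\]
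Appendix \ref{app:alg} shows that $\Phi_n(y_t)-\eps^2\nu(y_t)\bar Q(y_t)$ equals $\Phi(-t)+\eps^2\nu(t)A(t)/2+O(\eps^3)$ plus an even function of $t$. Therefore, up to an even function and $O_\prec(r^2\theta)$, \eqref{eq:edge} gives
\[
\Pi(t)=\Phi(-t)+\frac{\nu(t)}2\Big\{\eps^2A(t)+\frac{(2+\phi_3)\gamma\eps a_n}3t^3+(EM^2-b'-b'')t\Big\}.
\]
The last coefficient is $b_n$. With \eqref{eq:cov}, this proves \eqref{eq:main} for any $c<1/(36K+108)$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ben-Tal, A., den Hertog, D., De Waegenaere, A., Melenberg, B. and Rennen, G. (2013). Robust solutions of optimization problems affected by uncertain probabilities. \emph{Management Sci.} 59.
\item Bentkus, V., G\"otze, F. and van Zwet, W. R. (1997). An Edgeworth expansion for symmetric statistics. \emph{Ann. Statist.} 25.
\item Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. \emph{J. Amer. Statist. Assoc.} 83.
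\item Bloznelis, M. and G\"otze, F. (2022). Edgeworth approximations for distributions of symmetric statistics. \emph{Probab. Theory Related Fields}; arXiv:2102.03589.
\item Callaert, H., Janssen, P. and Veraverbeke, N. (1980). An Edgeworth expansion for $U$-statistics. \emph{Ann. Statist.} 8.
\item Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\item Chen, S. X. and Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. \emph{Ann. Statist.} 21.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\item Corcoran, S. A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika} 85.
\item DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19.
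\item Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46.
\item Gribkova, N. and Helmers, R. (2006). The empirical Edgeworth expansion for a Studentized trimmed mean. \emph{Math. Methods Statist.} 15.
\item He, S. and Lam, H. (2021). Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908.
\item Lam, H. and Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. \emph{Oper. Res. Lett.} 45; arXiv:1604.02573.
\item Lifshits, M. A. (1982). On the absolute continuity of distributions of functionals of random processes. \emph{Theory Probab. Appl.} 27.
\item Loh, W.-Y. (1987). Calibrating confidence coefficients. \emph{J. Amer. Statist. Assoc.} 82.
\item Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
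\item Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\item Rockafellar, R. T. and Wets, R. J.-B. (1998). \emph{Variational Analysis}. Springer.
\item Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.} 11.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Ann. Oper. Res.} 30.
\item Shapiro, A. (2000). Statistical inference of stochastic optimization problems. In \emph{Probabilistic Constrained Optimization}. Kluwer.
\item Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\appendix

\section{Bounds and Limits of the Coefficients}\label{app:coef}

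The families $f_x$ and $gf_x$ vanish at $x^*$ and are Lipschitz in $x$, with constants that have all moments. For such a family, the supremum of $|\G\cdot|$ over $|x-x^*|\le b$ has $L^j$ norm at most $C_jb$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

We have $\hat Ef_{\hat x}\le0$, $E_0f_x\ge C^{-1}|x-x^*|^p$ and $\sqrt nr^{p-1}=1$. Markov's inequality therefore gives, for all $i\ge1$ and all $j$,
\[
P(2^{i-1}r<|\hat x-x^*|\le2^ir)\le C_j2^{-ij(p-1)}.
\]
Sum over these shells, using the Cauchy--Schwarz inequality. It follows that $|\hat x-x^*|$, $\G f_{\hat x}$ and $\G(gf_{\hat x})$ are $O(r)$ in every $L^j$. Both $M$ and $\sqrt nE_0f_{\hat x}$ lie in $[0,|\G f_{\hat x}|]$, and $\hat E[gf_{\hat x}]=\eps\G(gf_{\hat x})$. Hence $a_n=O(r)$, $b_n=O(r^2)$ and $F(\hat x)-\psi_0\prec r^p$.

\begin{proof}[Proof of Proposition \ref{prop:lim}]
The functions $\bar f_{x^*+ru}/r$ are uniformly Lipschitz in $u$ and converge to $\dot f_u$ in every $L^j$. So $r^{-1}\G(\bar f_{x^*+ru},g\bar f_{x^*+ru})$ converges weakly, uniformly on compact sets, to $(\Gamma(\dot f_u),\Gamma(g\dot f_u))$. The drift $\sqrt nE_0f_{x^*+ru}/r$, restricted to feasible points, epi-converges to $F_\infty/\sigma$. The sequence $(\hat x-x^*)/r$ is tight. By Skorokhod representation along subsequences, $M/r$ converges to $M_\infty$, and every limit of $(\hat x-x^*)/r$ is a minimizer of the limit problem.

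It remains to show that $\dot f_{u^*}$ is almost surely unique in $L^2$. We use an argument of Lifshits (1982). Fix $v\in L^2$ and add $\lambda E_0[v\dot f_u]$ to the limit objective. The minimum is concave in $\lambda$, so it is differentiable at almost every $\lambda$. By the Cameron--Martin theorem these shifts preserve null sets, so the minimum is almost surely differentiable at $0$. Then all minimizers have the same value of $E_0[v\dot f_u]$. Letting $v$ run through a countable dense subset of the span of the $\dot f_u$ gives uniqueness. The moment bounds above give convergence of the expectations.
\end{proof}

\section{Computation for Edgeworth Expansion}\label{app:alg}

Put $\lambda_4=\mu_4-1-\gamma^2$. From the definitions of $k_*$, $d_*$ and $Q$,
\begin{align*}
\sigma_*^2&=1+\eps t\gamma+\eps^2t^2\{(\mu_4-1)/4+2c_3(\mu_4-3-\gamma^2)\}+O(\eps^3),\\
E_0k^3&=\gamma+\tfrac32\eps t\lambda_4+O(\eps^2),\\
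\bar Q(y_t)&=-t\{t^2/2+(\gamma^2t^2+\lambda_4)/8\}+O(\eps),\\
-y_t&=t+\eps u_1t^2+\eps^2u_2t^3+O(\eps^3),
\end{align*}
where
\[
u_1=\gamma(c_3-\tfrac12),\qquad u_2=C_3+\tfrac12c_3\gamma^2+\tfrac38\gamma^2-\tfrac18(\mu_4-1)-c_3(\mu_4-3).
\]
Expand $\Phi_n(y_t)-\eps^2\nu(y_t)\bar Q(y_t)$ in $\eps$. The coefficient of $\eps$ is $-\nu(t)\{u_1t^2+\gamma\He_2(t)/6\}$, which is even. The coefficient of $\eps^2$ is $\nu(t)$ times
\begin{multline*}
-u_2t^3+\frac{u_1^2t^5}2+\frac{u_1\gamma t^2}6\He_3(t)-\frac{\lambda_4t}4\He_2(t)+\frac{\mu_4-3}{24}\He_3(t)\\
+\frac{\gamma^2}{72}\He_5(t)+\frac{t^3}2+\frac{\gamma^2t^3+\lambda_4t}8 .
\end{multline*}
Substituting $c_3=-\phi_3/6$ and the value of $C_3$, and collecting powers of $t$, gives $A(t)/2$.

\end{document}
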